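# A subcubic bound, independent of the cost vector, for finding an interior point in the optimal face

Claude

*Autonomous unpublished manuscript*

Mehrotra and Ye showed that a point in the relative interior of the optimal face of a linear program with $n$ variables can be found in $O(n^3L)$ arithmetic operations, where $L$ is the input length of $A$, $b$ and $c$. We lower the exponent and remove $c$ from the bound. Suppose that the program has an optimal solution, that $A$ and $b$ are integral, and that $c$ is an arbitrary real vector. We find a strictly complementary solution in $\tilde O(n^{2.53}L_b)$ operations deterministically, and in $\tilde O(n^{2.41}L_b)$ expected operations with randomization. Here $L_b$ is at most of the order of the input length of $A$ and $b$ alone. Matrix multiplication bounds announced in 2026 lower the exponents to $2.51$ and $2.32$. The results extend to real $A$ and $b$ through the circuit imbalance measure, and the roles of $b$ and $c$ can be exchanged. Operations on real numbers have unit cost, and the randomized method also takes square roots.

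*Key words:* Linear programming, optimal face, strict complementarity, circuit imbalance, dynamic matrix inverse.

## 1. Introduction

We work with the pair of linear programs

$$\text{(LP)}\quad \min\ c^{\mathrm T}x\quad\text{s.t.}\quad Ax=b,\ x\ge0,$$

$$\text{(LD)}\quad \max\ b^{\mathrm T}y\quad\text{s.t.}\quad A^{\mathrm T}y+s=c,\ s\ge0,$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $n\ge2$. We assume that optimal solutions exist. By a theorem of Goldman and Tucker [10], there are a unique set $\sigma^*$ and an optimal pair in which $x$ is positive exactly on $\sigma^*$ and $s$ is positive exactly on its complement $\bar\sigma^*$. Such a pair is called strictly complementary, and it lies in the relative interiors of the two optimal faces. The partition $\{\sigma^*,\bar\sigma^*\}$ is the optimal partition.

Mehrotra and Ye [19, Theorems 1 and 3] compute the optimal partition and a strictly complementary pair in $O(n^3L)$ arithmetic operations, where $L$ is the input length of the rational data $(A,b,c)$. Their argument waits until the duality gap is $2^{-\Omega(L)}$. The bound therefore deteriorates when the costs have many digits, even if the polyhedron is simple, and it does not apply to real costs.

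To state our result we need one definition. A *circuit* of a matrix $M$ is a nonzero vector $g\in\ker M$ of minimal support. The *circuit imbalance* $\kappa(M)$ is the largest ratio $|g_i/g_j|$ between nonzero entries of a circuit, or $1$ if there is no circuit [6]. Put

$$\kappa_b=\kappa\big([A\ \ b]\big),\qquad \kappa_c=\kappa\begin{pmatrix}A&0\\c^{\mathrm T}&1\end{pmatrix},\qquad L_b=\log_2(2n\kappa_b),\qquad L_c=\log_2(2n\kappa_c). \tag{1}$$

By Cramer's rule, the circuit imbalance of a nonzero integer matrix is at most its largest absolute subdeterminant. So if $A$ and $b$ are integral, $L_b$ is at most of the order of their input length, whatever $c$ is. The same holds for $L_c$ and $(A,c)$.

Let $L_*=\min\{L_b,L_c\}$, and let $\tilde O$ hide powers of $\log(nL_*)$. Our main result, Theorem 4, finds a strictly complementary pair within the following numbers of operations on real numbers. The algorithms need not know $L_*$.

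| Matrix multiplication used | Deterministic | Randomized (expected, with square roots) |
|---|---|---|
| ordinary | $\tilde O(n^3L_*)$ | |
| bounds of [16] | $\tilde O(n^{2.53}L_*)$ | $\tilde O(n^{2.41}L_*)$ |
| bounds of the 2026 preprints [20, 23] | $\tilde O(n^{2.51}L_*)$ | $\tilde O(n^{2.32}L_*)$ |

Earlier improvements on $O(n^3L)$ are of two kinds. The first kind lowers the exponent and keeps $L$. Cohen, Lee and Song [4], and recently Jiang, Kyng and Zöcklein [13], brought the cost per bit of accuracy down to $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. The number of bits needed for an exact solution still depends on both $b$ and $c$.

The second kind removes data from $L$ and raises the exponent. Tardos [22] removes $c$ by solving up to $n$ rounded programs. The interior-point methods of Vavasis and Ye [24] and of Dadush, Huiberts, Natura and Végh [6] depend on $A$ only, and the latter takes about $n^{2.5}\log(n\kappa(A))$ iterations. Dadush, Natura and Végh [7] need about $mn^{\omega+1}\log(n\kappa(A))$ operations for optimization and $mn^{\omega}\log(n\kappa(A))$ for feasibility. Bounds free of the objective alone are given in [8, 15]. A strongly polynomial algorithm was announced by OpenAI in 2026, and the version of Li, Tang and Fang [18] has exponent $50$.

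When $m$ is proportional to $n$, every bound free of $c$ that we know is at least of order $n^{\omega+1}$, which is the cost of $n$ matrix inversions. Using $\omega\le9/4$ [20], this benchmark is $n^{3.25}$, against our $n^{2.32}$. Our bound does require that one of $b$ and $c$ be measured. Earlier bounds can be smaller when both vectors are short, when both are very long, or when $m$ is much smaller than $n$.

We follow a single central path and freeze each variable when it becomes small. A step has constant length, up to logarithmic factors, in the local norm, however much it changes the path parameter. Both the steps and the rank-one updates are charged to the growth of the logarithmic barrier, which is $O(nL_b)$ over the whole run. A second run then recovers the dual solution.

Several ingredients are borrowed. Discarding variables by a proximity argument goes back to Tardos [22], and Jiang [12] carries one potential across successive reductions of dimension in a cutting-plane method. Lazy updating of the scaling is due to Karmarkar [14], and our dyadic selection rule is adapted from Lee and Vempala [17]. We detect large changes with a tree of sketches, as in Dong, Lee and Ye [9], and we place all linear algebra in one dynamic inverse, as in van den Brand [2].

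Section 2 describes the path-following procedure and counts its steps. Section 3 uses it to find the optimal partition, and Section 4 to find a strictly complementary pair. Section 5 bounds the cost, and Section 6 contains further remarks. Throughout, $e$ is the vector of ones and $\|\cdot\|$ is the Euclidean norm.

## 2. Following the central path with frozen variables

The procedure of this section, called PATH, takes a matrix $A$ of full row rank with $n$ columns, a vector $c$, a point $x^0>0$, and a floor $\theta$ with $0<\theta<\min_jx_j^0$. Put $s_j^0=1/x_j^0$ and fix a number $\Lambda\ge5+\ln(2\|x^0\|_\infty/\theta)$. Let $H\ge2$ be the least integer with $2^H\ge10^{12}H^{10}n\Lambda$, so that $H=O(\log(n\Lambda))$. Set

$$\delta=10^{-5}H^{-5},\qquad \beta=4H\delta,\qquad \rho=2H\beta^2=32H^3\delta^2,\qquad \gamma=\beta\rho=128H^4\delta^3 .$$

The procedure keeps a parameter $t\ge0$ and a set $J$ of *active* indices. Each $j\in J$ has an *anchor* $d_j>0$ and a *residual* $r_j$. An index outside $J$ is *frozen*, and $x_j$ keeps the value it had when $j$ left $J$. The iterate is the solution of

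$$Ax=Ax^0,\qquad A^{\mathrm T}y+s=s^0+tc, \tag{2}$$

$$x_j/d_j+d_js_j=2+r_j\qquad(j\in J). \tag{3}$$

This solution is unique as long as $A_J$ has rank $m$. With $u_j=x_j/d_j-1$, equation (3) gives

$$d_js_j=1-u_j+r_j,\qquad x_js_j-1=-u_j^2+(1+u_j)r_j . \tag{4}$$

Initially $t=0$, all indices are active, $d=x^0$ and $r=0$. Let $\ell(k)$ be the exponent of the largest power of $2$ dividing $k$. Step $k=1,2,\dots$ has four parts.

1. *Test.* Let $D=\mathrm{Diag}(d_J)$, let $P$ be the orthogonal projection onto $\ker(A_JD)$, and let $p=PDc_J$. If $p=0$, stop.
2. *Move.* Increase $t$ by a number $\Delta t$ with $\delta/2\le\Delta t\|p\|\le\delta$. Subtract from $r$ the vector $\pi$ of installments now due (see part 4). Let $(x^k,y^k,s^k)$ be the new solution of (2)–(3).
3. *Select.* Let $S_k$ be the set of $j\in J$ such that $|x_j^k/x_j^{k-2^i}-1|>\delta$ for some $0\le i\le\ell(k)$.
4. *Reset.* For each $j\in S_k$ in increasing order, set $d_j=x_j^k$ and $r_j=x_j^ks_j^k-1$. Schedule $r_j$ to be brought to zero in $2^{\ell(k)}$ equal installments, one in each of the next $2^{\ell(k)}$ steps. This cancels any earlier schedule of $j$. If $x_j^k\le\theta$ and $A_{J\setminus\{j\}}$ has rank $m$, freeze $j$.

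A reset does not change $(x,y,s)$. In a move, the scaled displacement $\xi=D^{-1}\Delta x_J$ is

$$\xi=-\Delta t\,p-P\pi,\qquad\text{and hence}\qquad c^{\mathrm T}\Delta x=-\Delta t\|p\|^2-p^{\mathrm T}\pi . \tag{5}$$

**Lemma 1.** *In every step $k<2^H$ we have $\|\pi\|\le\delta/4$ and $\|\xi\|\le5\delta/4$. For every index $j$ that is active during the move,*

$$|u_j|\le\beta,\qquad |r_j|\le\rho,\qquad |x_js_j-1|\le2\rho\le\tfrac12$$

*before and after the move. Moreover, $x_j^k\ge\theta/2$ for all $j$.*

**Proof.** We use induction on $k$, and we prove in addition that a reset in step $k$ produces $|r_j|\le2\beta^2(H-\ell(k))$.

In each earlier step, the vector $\ln x$ changed by at most $(5\delta/4)/(1-\beta)\le3\delta/2$ in norm. If $|z-1|>\delta$, then $|\ln z|\ge3\delta/4$. So for $a<k$, at most $4\cdot4^i$ indices enter $S_a$ on account of a given $i$, and $|S_a|\le6\cdot4^{\ell(a)}$.

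The installments due in step $k$ come from steps $a$ with $a<k\le a+2^{\ell(a)}$. There is at most one such $a$ for each value of $\ell(a)$, and its installments are at most $\rho2^{-\ell(a)}$ in absolute value. Thus $\|\pi\|^2\le6H\rho^2\le(\delta/4)^2$, and (5) gives $\|\xi\|\le5\delta/4$.

Let $j$ be active, with its anchor set in step $a\ge0$. The interval $[a,k-1]$ splits into at most $2H$ intervals $[k'-2^i,k']$ with $i\le\ell(k')$. For each of them $j\notin S_{k'}$, so $x_j$ changes over it by a factor in $[1-\delta,1+\delta]$. Hence $|u_j|\le3H\delta$ before the move, and $|u_j|\le3H\delta+5\delta/4\le\beta$ after it. The move does not increase $|r_j|$, and the bound on $x_js_j$ follows from (4).

Now let $j\in S_k$. If its old residual is not yet zero, it was created in a step $a$ with $a<k<a+2^{\ell(a)}$, which forces $\ell(a)>\ell(k)$. By (4), the new residual is in either case at most

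$$\beta^2+(1+\beta)\,2\beta^2\big(H-\ell(k)-1\big)\le2\beta^2\big(H-\ell(k)\big).$$

Finally, $x_j\ge(1-\beta)\theta$ while $d_j>\theta$. Suppose that a reset finds $x_j\le\theta$. Then either $j$ is frozen, or every vector in $\ker A_J$ vanishes at $j$. Since $J$ only shrinks, $x_j$ never changes again in either case. □

A *window of level $i$* is a pair of times $(a,a+2^i)$ within the run, where $0\le i<H$ and $2^i$ divides $a$. Define

$$\varphi(z)=\min\{(z-1)^2,\delta^2\},\qquad \Phi=\sum_{\text{windows }(a,a')}\ \sum_j\varphi\big(x_j^{a'}/x_j^a\big),\qquad K=\sum_k|S_k| .$$

Each $j\in S_k$ contributes $\delta^2$ to a window ending at $k$, so $K\le\Phi/\delta^2$.

**Theorem 1.** *Suppose that $(s^0)^{\mathrm T}x^k\le4n$ for all iterates with $k<2^H$. Then PATH stops after at most $32n\Lambda/\delta^2$ moves, and $\Phi\le10Hn\Lambda$. In particular, the numbers of steps and of resets are $O(n\Lambda H^{11})$, whatever $c$ is.*

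**Proof.** Consider the first $T<2^H$ steps, and let $\Phi$ and $K$ refer to these steps. A bar denotes the mean of the values before and after a move. For the move of step $k$, put

$$w_k=-\bar t\,c^{\mathrm T}\Delta x,\qquad I_j^k=\bar s_j\Delta x_j,\qquad E_j^k=I_j^k-\ln\big(x_j^k/x_j^{k-1}\big),$$

and let $W=\sum_{k\le T}w_k$. By (5) and Lemma 1, $c^{\mathrm T}\Delta x\le-\delta\|p\|/4<0$. Since $\bar t\ge\Delta t/2$,

$$w_k\ge\delta^2/16 . \tag{6}$$

Since $A\Delta x=0$, (2) gives

$$w_k=(s^0)^{\mathrm T}\Delta x-\sum_jI_j^k . \tag{7}$$

We first bound $W$ in terms of $K$. A *stretch* of $j$ is a sequence of consecutive moves during which $j$ is active and between which it is not reset. On a stretch, $r_j$ moves monotonically toward zero. Dropping the index $j$, we get from (4) and the identity $\Delta(ru)=\bar r\Delta u+\bar u\Delta r$ that

$$\sum_kI^k=\sum_k(1-\bar u+\bar r)\Delta u=\big[u-\tfrac12u^2\big]+\big[ru\big]-\sum_k\bar u\,\Delta r .$$

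Here brackets denote the change over the stretch. The last two terms total at most $2\beta\rho$ in absolute value, and $|\ln(1+u)-u+u^2/2|\le\beta^3/2$. Therefore

$$\Big|\sum_kE_j^k\Big|\le\beta^3+2\beta\rho\le3\gamma\qquad\text{on every stretch.} \tag{8}$$

The run is covered by at most $n+K$ stretches, and $E_j^k=0$ for frozen $j$. Summing (7) and using $x^T\ge(\theta/2)e$, we obtain

$$W\le4n+\sum_j\ln(x_j^0/x_j^T)+3\gamma(n+K)\le n\Lambda+3\gamma K . \tag{9}$$

Next we bound $\Phi$ in terms of $W$. Fix a window $(a,a')$. Since $c^{\mathrm T}x$ decreases, (2) gives $(s^a-s^0)^{\mathrm T}(x^{a'}-x^a)\le0$. Together with (7), this yields

$$\sum_{a<k\le a'}w_k\ \ge\ \sum_jB_j,\qquad B_j=s_j^a(x_j^{a'}-x_j^a)-\sum_{a<k\le a'}I_j^k . \tag{10}$$

Let $z=x_j^{a'}/x_j^a$, and let $q$ be the number of resets of $j$ in steps strictly between $a$ and $a'$. If $j$ is frozen throughout the window, then $B_j=\varphi(z)=0$. Otherwise there are two cases.

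If $q=0$, the window is a stretch. Write $u^a,r^a$ and $u^{a'},r^{a'}$ for the values at its two ends. Then (4) and summation by parts give

$$B_j=\sum_k\big(\bar u-u^a+r^a-\bar r\big)\Delta u=\tfrac12(u^{a'}-u^a)^2+\sum_k(\bar u-u^{a'})\Delta r .$$

Since $z-1=(u^{a'}-u^a)/(1+u^a)$, it follows that

$$B_j\ge\tfrac14\varphi(z)-2\beta\,|r^{a'}-r^a| . \tag{11}$$

If $q\ge1$, the window meets at most $2q$ stretches of $j$. Let $\psi(z)=z-1-\ln z$. By (8) and Lemma 1,

$$B_j\ge x_j^as_j^a(z-1)-\ln z-6\gamma q\ge\psi(z)-2\rho|z-1|-6\gamma q .$$

For $|z-1|\le\delta$ we have $\psi(z)\ge(z-1)^2/3$ and $2\rho|z-1|\le\gamma$. For $|z-1|>\delta$, convexity gives $\psi(z)\ge\delta|z-1|/3$, while $2\rho\le\delta/12$. In both cases,

$$B_j\ge\tfrac14\varphi(z)-7\gamma q . \tag{12}$$

Sum (10)–(12) over the windows of one level. These windows are disjoint, so the numbers $q$ total at most $K$, and the installments appearing in (11) total at most $\rho K$. The level thus contributes at most $4W+36\gamma K$ to $\Phi$. Since $K\le\Phi/\delta^2$,

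$$\Phi\le4HW+4608H^5\delta\,\Phi\le4HW+\Phi/20,\qquad\text{so}\qquad\Phi\le5HW .$$

Consequently $3\gamma K\le1920H^5\delta\,W\le W/2$, and (9) gives $W\le2n\Lambda$. Hence $\Phi\le10Hn\Lambda$, and $T\le32n\Lambda/\delta^2$ by (6). This last bound is smaller than $2^H-1$, so the procedure stops within it. □

## 3. Finding the optimal partition

In this section and the next, $\kappa$ is a known upper bound on $\kappa_b$. For any basis matrix $\bar B$ of $A$, the vectors $\bar B^{-1}b$ and $\bar B^{-1}A_j$ are read off from circuits of $[A\ \ b]$. Their nonzero entries therefore lie between $1/\kappa$ and $\kappa$ in absolute value.

We first arrange a starting point. Replace $A$ by $[A,\,-A]$ and $c$ by $(c,Me)$, where $M=\kappa\|c\|_1+1$. This does not change $\kappa_b$. A basic optimal solution $y$ of the original (LD) satisfies $|A_j^{\mathrm T}y|\le\kappa\|c\|_1<M$, so it satisfies the new dual constraints strictly. The new variables thus vanish in every optimal solution, and a strictly complementary pair for the enlarged program restricts to one for the original program. If $v$ is any basic solution of the original system $Ax=b$, with positive and negative parts $v^+$ and $v^-$, then

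$$x^0=(2\kappa e+v^+,\ 2\kappa e+v^-)$$

is feasible and has entries in $[2\kappa,3\kappa]$. Until the end of Section 4, the symbols $A$, $c$, $n$ and $\sigma^*$ refer to the enlarged program.

A *test point* is a point $v+g$, where $v$ is a vertex of the feasible set and $g$ is zero or an extreme ray with $\|g\|_\infty=1$. Extreme rays are circuits. So the nonzero entries of a test point lie in $[1/\kappa,2\kappa]$, and its inner product with $s^0$ is at most $n$. For each $j\in\sigma^*$, some optimal test point is positive at $j$.

The next lemma is a standard proximity argument; compare [5, 7].

**Lemma 2.** *Let $x$ be feasible and $x^*$ optimal, and let $F\subseteq\bar\sigma^*$. There are feasible points $\hat x$ and $x'$ such that*

$$\hat x_F=x_F,\qquad c^{\mathrm T}\hat x\le c^{\mathrm T}x,\qquad x'_F=0,\qquad \|\hat x-x^*\|_\infty=\|x'-x\|_\infty\le\kappa\|x_F\|_1 .$$

**Proof.** Write $x-x^*$ as a sum of circuits of $A$ that are sign-consistent with it [7, Lemma 2.1]. Let $g$ be the sum of those whose support meets $F$. Put $\hat x=x^*+g$ and $x'=x-g$. Each coordinate of these points lies between the corresponding coordinates of $x$ and $x^*$, so both are feasible. Also $g_F=x_F$, and $c^{\mathrm T}(x-\hat x)=c^{\mathrm T}(x'-x^*)\ge0$. Each circuit $h$ in $g$ has $\|h\|_\infty\le\kappa\|h_F\|_1$, and by sign-consistency the norms $\|h_F\|_1$ add up to $\|x_F\|_1$. □

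Run PATH from $x^0$ with floor $\theta$, where

$$\bar\theta=\frac1{256n^2\kappa^3},\qquad \varepsilon=\frac{\bar\theta}4,\qquad \theta=\frac{\varepsilon}{n\kappa}.$$

We may take $\Lambda=O(\log(n\kappa))$. We *mark* an index $j$ in the first step $k$ with $j\in S_k$ and $x_j^k\le\bar\theta$, and we record the value $t_j>0$ of $t$ in that step. An index is marked no later than it is frozen. Until $j$ is marked its anchor exceeds $\bar\theta$, so $x_j\ge\bar\theta/2$ up to and including the step in which it is marked.

**Theorem 2.** *This run satisfies the hypothesis of Theorem 1, and the set of marked indices is $\bar\sigma^*$. Every iterate has $x_j\ge1/(16n\kappa)$ for $j\in\sigma^*$. The last iterate is within $\varepsilon$ of an optimal solution in the maximum norm.*

**Proof.** We argue by induction on the steps. Let $(x,y,s)$ be the result of a move, and suppose that the set $F$ of indices frozen before this move lies in $\bar\sigma^*$. Then $\kappa\|x_F\|_1\le\varepsilon$. Apply Lemma 2 with an optimal test point $x^*$. The vector $x-\hat x$ lies in $\ker A$ and vanishes on $F$, so (2) gives

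$$\sum_{j\in J}\hat x_js_j+(s^0)^{\mathrm T}x+t\,c^{\mathrm T}(x-\hat x)=\sum_{j\in J}x_js_j+(s^0)^{\mathrm T}\hat x . \tag{13}$$

The right side is at most $4n$, and all terms on the left are nonnegative. Hence $(s^0)^{\mathrm T}x\le4n$.

For $j\in\sigma^*$, choose $x^*$ with $x_j^*\ge1/\kappa$. Then

$$x_j\ge\frac1{2s_j}\ge\frac{\hat x_j}{8n}\ge\frac1{16n\kappa}>\bar\theta .$$

So $j$ is neither marked nor frozen in this step. This completes the induction, and Theorem 1 applies.

At termination $p=0$, which means that $c^{\mathrm T}x$ is constant on $\{x: Ax=b,\ x_F=0\}$ for the final frozen set $F$. This affine set contains both $x^*$ and the point $x'$ of Lemma 2. Thus $x'$ is optimal. For $j\in\bar\sigma^*$ we get $x'_j=0$, so $x_j\le\varepsilon<\bar\theta/2$, and $j$ has been marked. □

## 4. Finding an interior point in the optimal face

The primal solution can now be obtained by the elimination step of [19]. The dual solution needs a different treatment, because the dual slack of a frozen variable may later become negative. We use the fact that the numbers $t_j$ give the order of magnitude of the optimal slacks.

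**Lemma 3.** *Let $R=7168\,n^4\kappa^4$. Some optimal dual solution satisfies $1\le t_js_j^*\le R$ for all $j\in\bar\sigma^*$.*

**Proof.** Let $x^*$ be an optimal vertex. We first show that every optimal $s^*$ satisfies the upper bound. Let $(x,y,s)$ be the iterate of the step in which $j$ is marked, let $J$ be the active set during that move, and take $x'$ from Lemma 2. Both $x'$ and $x^*$ are supported on $J$, where $0<s_l\le2/x_l\le4/\theta$. Also $x'_j\ge\bar\theta/2-\varepsilon=\varepsilon$. Therefore

$$t_js_j^*\,\varepsilon\le t_j\,c^{\mathrm T}(x'-x^*)=(s-s^0)^{\mathrm T}(x'-x^*)\le\sum_{l\in J}s_l(x_l+\varepsilon)+n\le7n^2\kappa .$$

This gives $t_js_j^*\le R$.

For the lower bound, define $f_j=1/t_j$ for $j\in\bar\sigma^*$ and $f_j=0$ for $j\in\sigma^*$. We claim that every test point $v$ satisfies

$$c^{\mathrm T}(v-x^*)\ge f^{\mathrm T}v . \tag{14}$$

This is clear if $v$ is supported on $\sigma^*$. Otherwise, let $j$ be an index in the support of $v$ that is marked first, and let $(x,y,s)$ be the iterate of that step. No index in the support of $v$ was frozen earlier, so $s$ is positive on this support. We have $s_jv_j\ge1/(2\bar\theta\kappa)=128n^2\kappa^2$. By Theorem 2, $s_l\le32n\kappa$ on $\sigma^*$. Hence

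$$t_j\,c^{\mathrm T}(v-x^*)\ge s_jv_j-s^{\mathrm T}x^*-(s^0)^{\mathrm T}v\ge128n^2\kappa^2-64n^2\kappa^2-n\ge e^{\mathrm T}v .$$

Since $f_l\le1/t_j$ on the support of $v$, this proves (14).

Apply (14) to all vertices, and to the points $x^*+g$ for all normalized extreme rays $g$. Since $f^{\mathrm T}x^*=0$, it follows that $x^*$ minimizes $(c-f)^{\mathrm T}x$ over the feasible set, with value $c^{\mathrm T}x^*$. By duality there is a $y$ with $c-A^{\mathrm T}y\ge f$ and $b^{\mathrm T}y=c^{\mathrm T}x^*$. This $y$ is optimal for (LD). □

**Theorem 3.** *A strictly complementary pair can be computed by two runs of PATH and a constant number of matrix factorizations of order $O(n)$. Both runs satisfy the hypothesis of Theorem 1, with $O(n)$ variables and $\Lambda=O(\log(n\kappa))$.*

**Proof.** The first run is that of Theorem 2. Let $x$ be its last iterate, and let $x'$ be an optimal solution within $\varepsilon$ of it. Let $B$ consist of the columns of $A$ indexed by $\sigma^*$, and choose a maximal independent set of these columns. Solve

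$$B\,\Delta x_B=b-Bx_B$$

with $\Delta x_B$ supported on the chosen columns. The right side equals $B(x'_B-x_B)$, and each column of $B$ is a combination of the chosen ones with coefficients at most $\kappa$ in absolute value. So the system is solvable, and $\|\Delta x_B\|_\infty\le n\kappa\varepsilon<1/(16n\kappa)$. Thus $x_B+\Delta x_B>0$. Extended by zeros, this is a feasible point with support $\sigma^*$.

For the dual solution, consider the affine space

$$Z=\big\{(t_js_j)_{j\in\bar\sigma^*}:\ s=c-A^{\mathrm T}y\text{ for some }y,\ \ s_j=0\text{ for }j\in\sigma^*\big\}.$$

It suffices to find a positive point of $Z$, since $y$ is then obtained from a linear system. By Lemma 3, $Z$ contains a point $z^*$ with entries in $[1,R]$.

Write $Z=\{z:Gz=h\}$ with $G$ of full row rank. Let $z^0$ be the point of least norm in $Z$, and put $g=Re-z^0$. Then $\|g\|_\infty\le R+\|z^*\|\le2nR$. Run PATH on

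$$\min\ \zeta\quad\text{s.t.}\quad G(z-\zeta g)=h,\quad z\ge0,\ \zeta\ge0,$$

starting from $(Re,1)$, with floor $\theta'=1/(25n^2R)$. This program has $n'\le2n$ variables, and $(z^*,0)$ is optimal.

As long as nothing is frozen, (13) holds with $\hat x=(z^*,0)$, and its right side is at most $3n'$. So the hypothesis of Theorem 1 holds, and

$$z_j\ge z_j^*/(6n')\ge1/(12n)>\theta' .$$

Only $\zeta$ can therefore be frozen. Before this happens $p\ne0$, because $\zeta$ is not constant on the feasible set. Immediately afterwards $p=0$. The run thus ends with $\zeta\le\theta'$. The point $z-\zeta g$ lies in $Z$, and it is positive because $\theta'\cdot2nR<1/(12n)$. □

## 5. Computational cost

Let $\omega(a_1,a_2,a_3)$ be the exponent of multiplying an $N^{a_1}\times N^{a_2}$ matrix by an $N^{a_2}\times N^{a_3}$ matrix. It is symmetric in its arguments. We use two deterministic data structures for a matrix of order $N$ that stays nonsingular while its entries are changed one at a time. Both need $N^{\omega+o(1)}$ operations of preprocessing.

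- **(D1)** (Sankowski [21].) For $0\le a\le1$, a change costs $N^{\max\{1+a,\ \omega(1,1,a)-a\}+o(1)}$ operations, and reading an entry of the inverse costs $O(N^a)$.
- **(D2)** (van den Brand, Nanongkai and Saranurak [3].) For $0\le a\le a'\le1$, a change and the reading of an entry of the inverse each cost at most $N^{\max\{a+a',\ \omega(1,a,a')-a,\ \omega(1,1,a')-a'\}+o(1)}$ operations.

Let $\nu_1$ and $\nu_2$ be the least values of these two maxima. Since $\omega\le\omega(1,1,a)+1-a$, both are at least $\omega-1$. The bounds of Le Gall and Urrutia [16] give $\nu_1<1.53$ and $\nu_2<1.41$; see [3].

Uznański [23, Theorem 1.1], building on [20], shows for $a_1\ge a_2\ge a_3>0$ that $\omega(a_1,a_2,a_3)=a_1+a_2$ if $a_3(a_1+a_2)\le a_1a_2$, and that otherwise

$$\omega(a_1,a_2,a_3)\le\frac{(a_1a_2+a_2a_3+a_3a_1)^2}{4a_1a_2a_3}.$$

With $a=0.5$ this gives $\nu_1\le1.5$. With $a=0.5$ and $a'=0.81$, the three terms in (D2) are at most $1.31$, $1.316$ and $1.309$, so $\nu_2<1.32$.

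**Theorem 4.** *Let $A$, $b$ and $c$ be real, suppose that (LP) has an optimal solution, and let $L_*=\min\{L_b,L_c\}$ be given by (1). Fix $\eta>0$. Without knowledge of $L_*$, the optimal partition and a strictly complementary pair can be computed*

*(a) deterministically, in $\tilde O(n^{1+\nu_1+\eta}L_*)$ arithmetic operations and comparisons, or in $\tilde O(n^3L_*)$ if only ordinary matrix multiplication is used;*

*(b) by a randomized algorithm whose output is always correct, in an expected $\tilde O(n^{1+\nu_2+\eta}L_*)$ arithmetic operations, comparisons and square roots.*

**Proof.** Suppose first that a bound $\kappa\ge\kappa_b$ is known. The factorizations in Theorem 3 cost $n^{\omega+o(1)}$ [11]. It remains to implement a run of PATH, which by Theorem 1 has $\tilde O(n\Lambda)$ steps and resets.

*The linear system.* We write (2)–(3) as a square system in the unknowns $x,y,s,t,\alpha_0,\dots,\alpha_{H-1},\chi$. It consists of (2), the equation $\chi=c^{\mathrm T}x$, equations that fix $t$ and each $\alpha_\ell$ at its current value, and

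$$x_j+q_js_j-\sum_{\ell}V_{j\ell}\,\alpha_\ell=h_j\qquad(j=1,\dots,n). \tag{15}$$

The coefficients are as follows.

- For frozen $j$ we set $q_j=0$, $h_j=x_j$ and $V_{j\ell}=0$ for all $\ell$.
- For active $j$ we set $q_j=d_j^2$ and $h_j=2d_j$.
- If an active $j$ has a running schedule, started in a step $a$, then $V_{j,\ell(a)}$ is $d_j$ times its initial residual. The other $V_{j\ell}$ are zero.
- The number $\alpha_\ell$ is the unpaid fraction of the schedules of length $2^\ell$. It is well defined, because all running schedules of one length started in the same step.

A step changes $O(H)$ entries of the right-hand side. A reset, including the later expiry of its schedule, changes $O(1)$ entries. The matrix is nonsingular whenever $A\,\mathrm{Diag}(q)A^{\mathrm T}$ is, so it stays nonsingular after every single change.

If $M$ and $f$ are the matrix and right-hand side, then

$$\begin{pmatrix}M&-f\\0&1\end{pmatrix}^{-1}=\begin{pmatrix}M^{-1}&M^{-1}f\\0&1\end{pmatrix}.$$

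So each unknown, and its derivative with respect to any entry of $f$, is an entry of one inverse. In particular we can read

$$\frac{\partial x_J}{\partial t}=-Dp,\qquad\frac{\partial\chi}{\partial t}=-\|p\|^2,\qquad\frac{\partial x_j}{\partial h_j}=P_{jj}.$$

The last of these decides the rank condition in a reset, since $A_{J\setminus\{j\}}$ has rank $m$ exactly when $P_{jj}>0$.

*Part (a).* Keep the inverse by (D1). In each step read all of $p$ and $x$. A valid $\Delta t$ is found by halving $\delta/\|p\|_\infty$ at most $O(\log n)$ times and comparing squares. The set $S_k$ is found directly from $H$ stored iterates. The run costs $\tilde O(n^{1+\nu_1+\eta}\Lambda)$. With the Sherman–Morrison formula in place of (D1), it costs $\tilde O(n^3\Lambda)$.

*Part (b).* Take $\Delta t=\delta/\|p\|$. The iterates of PATH are then determined by its input. We must find $S_k$ without reading all of $x$.

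For each level $i$, append a copy of the system as it stood at the start $a$ of the current window of level $i$. This copy has solution $x^a$. Put $z_j=(x_j-x_j^a)/d_j^a$ if $j$ was active after step $a$, where $d_j^a$ was its anchor then, and put $z_j=0$ otherwise.

Fix a balanced binary tree whose leaves are the indices. Draw $100H$ independent vectors $\epsilon^l$ of independent uniform signs. For each level, each node $U$ and each $l$, append an unknown and an equation that sets it equal to $\sum_{j\in U}\epsilon_j^lz_j$. The enlarged matrix is block triangular and nonsingular, of order $O(nH^2)$. Keep its inverse by (D2).

When a window ends, we replay on its copy the changes made during the window. We also correct $O(H^2)$ coefficients for each index reset during the window. The total number of changes remains $\tilde O(n\Lambda)$.

The mean square of the $100H$ unknowns of a node estimates $\|z_U\|^2$. For a fixed vector, the estimate lies between $\frac12$ and $\frac32$ times the true value, except with probability at most $2\exp(-100H/24)$ [1]. The exact run does not depend on the signs, and it involves at most $2nH2^H$ vectors $z_U$. Hence all its estimates are accurate with probability at least $19/20$. Assume that they are.

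At the end of each window, search the tree from the root, and expand a node if its estimate is at least $\delta^2/4$. At each leaf reached, test the condition defining $S_k$ exactly. An index that enters $S_k$ on account of this window has $|z_j|\ge(1-\beta)\delta$, so it is reached. By induction, the implementation reproduces the exact run.

An expanded node has $\|z_U\|^2\ge\delta^2/6$, and therefore

$$\sum_{j\in U}\varphi(x_j/x_j^a)\ge\delta^2/8 .$$

Nodes of equal depth are disjoint. So at most $8(H+1)\Phi/\delta^2=\tilde O(n\Lambda)$ nodes are expanded in the whole run, by Theorem 1. The run thus needs $\tilde O(n\Lambda)$ changes and readings, and it costs $\tilde O(n^{1+\nu_2+\eta}\Lambda)$. With fresh signs for each run, both runs of Theorem 3 succeed with probability at least $9/10$.

*Exchanging $b$ and $c$.* Return to the original data. Let $G$ have full row rank and have the row space of $A$ as its kernel, and let $Av=b$. Then (LD) is equivalent to

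$$\min\ v^{\mathrm T}s\quad\text{s.t.}\quad Gs=Gc,\ s\ge0 .$$

The dual slacks of this program are the feasible points of (LP), so the two programs have the same strictly complementary pairs. Up to the sign of the last coordinate, $\ker[G\ \ Gc]$ is the row space of the matrix defining $\kappa_c$ in (1). A subspace and its orthogonal complement have the same circuit imbalance [6]. Hence $\kappa([G\ \ Gc])=\kappa_c$, and the algorithm above also applies with any bound $\kappa\ge\kappa_c$.

*Unknown $\kappa$.* As in [24], try $\kappa=2^{2^i}$ for $i=1,2,\dots$. For each guess, run both vers, and abandon a version if it exceeds its operation bound or attempts an undefined operation. Check any output for feasibility and strict complementarity, which takes $O(n^2)$ operations, and stop when the check succeeds.

Once $\kappa\ge\min\{\kappa_b,\kappa_c\}$, a guess succeeds always in (a), and with probability at least $9/10$ in (b). The operation bound for guess $i$ grows as $2^i$ times a polynomial in $i+\log n$. The total cost in (a), and the expected total cost in (b), are therefore within a constant factor of the bound for the first sufficient guess. For that guess $\log(n\kappa)=O(L_*)$. □

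## 6. Additional remarks

*Feasibility problems*

For $c=0$ we have $\kappa_c=\kappa(A)$, and the optimal face is the whole feasible set. For any real $b$ such that $\{x\ge0:Ax=b\}$ is nonempty, Theorem 4 thus finds a point in the relative interior of this set, together with all variables that vanish on it. The expected cost is $\tilde O(n^{2.41}\log(n\kappa(A)))$, and the exponent is $2.32$ with [23]. For $m$ proportional to $n$, the feasibility bound of [7] has exponent $\omega+1$.

*The model of computation*

We count exact operations on real numbers, as do [6, 7, 24]. We have not bounded the lengths of intermediate numbers for rational input, and we make no claim about bit complexity. The constants were chosen to keep the proofs short, and the method has not been tested numerically.

*Two unrestricted vectors*

The proof of Theorem 2 uses a lower bound on the positive coordinates of vertices. This is what allows one floor $\theta$ to serve for the whole run. When $b$ and $c$ are both arbitrary, neither program has such a bound in terms of $A$ alone. We do not know whether a subcubic bound that depends only on $n$ and $\log\kappa(A)$ holds in that case.

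## References

[1] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *Journal of Computer and System Sciences* 66 (2003) 671–687.

[2] J. van den Brand, "Unifying matrix data structures: simplifying and speeding up iterative algorithms," in: *Proceedings of SOSA* (2021).

[3] J. van den Brand, D. Nanongkai and T. Saranurak, "Dynamic matrix inverse: improved algorithms and matching conditional lower bounds," in: *Proceedings of FOCS* (2019).

[4] M.B. Cohen, Y.T. Lee and Z. Song, "Solving linear programs in the current matrix multiplication time," *Journal of the ACM* 68 (2021).

[5] W. Cook, A.M.H. Gerards, A. Schrijver and É. Tardos, "Sensitivity theorems in integer linear programming," *Mathematical Programming* 34 (1986) 251–264.

[6] D. Dadush, S. Huiberts, B. Natura and L.A. Végh, "A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix," *Mathematical Programming* 204 (2024); arXiv:1912.06252.

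[7] D. Dadush, B. Natura and L.A. Végh, "Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers," in: *Proceedings of FOCS* (2020); arXiv:2009.04942.

[8] D. Dadush, L.A. Végh and G. Zambelli, "On finding exact solutions of linear programs in the oracle model," in: *Proceedings of SODA* (2022); arXiv:2606.11820.

[9] S. Dong, Y.T. Lee and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path," in: *Proceedings of STOC* (2021).

[10] A.J. Goldman and A.W. Tucker, "Theory of linear programming," in: H.W. Kuhn and A.W. Tucker, eds., *Linear Inequalities and Related Systems* (Princeton University Press, 1956) pp. 53–97.

[11] O.H. Ibarra, S. Moran and R. Hui, "A generalization of the fast LUP matrix decomposition algorithm and applications," *Journal of Algorithms* 3 (1982) 45–56.

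[12] H. Jiang, "Minimizing convex functions with rational minimizers," *Journal of the ACM* 70 (2023).

[13] S. Jiang, R. Kyng and G. Zöcklein, "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403 (2026).

[14] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373–395.

[15] T. Kitahara and T. Tsuchiya, "A simple variant of the Mizuno–Todd–Ye predictor-corrector algorithm and its objective-function-free complexity," *SIAM Journal on Optimization* 23 (2013) 1890–1903.

[16] F. Le Gall and F. Urrutia, "Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor," in: *Proceedings of SODA* (2018).

[17] Y.T. Lee and S.S. Vempala, "Tutorial on the robust interior point method," arXiv:2108.04734 (2021).

[18] Y. Li, J. Tang and C. Fang, "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390 (2026).

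[19] S. Mehrotra and Y. Ye, "Finding an interior point in the optimal face of linear programs," *Mathematical Programming* 62 (1993) 497–515.

[20] OpenAI, "An upper bound of 9/4 for the matrix multiplication exponent," preprint, github.com/openai/math (2026).

[21] P. Sankowski, "Dynamic transitive closure via dynamic matrix inverse," in: *Proceedings of FOCS* (2004).

[22] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research* 34 (1986) 250–256.

[23] P. Uznański, "Rectangular matrix multiplication from polynomial products," arXiv:2610.10494 (2026).

[24] S.A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming* 74 (1996) 79–120.
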